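# Learning Real-Time Schedules Without Learning Their Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Several tasks with random, non-preemptable jobs share a resource, and a scheduler must hold each task near a target share. The existing guarantee for learning such a scheduler works by estimating its value, and requires more data as the horizon grows. We ask whether the schedule itself requires more data, and show that it does not. For any number of tasks, a number of observed jobs proportional to $\varepsilon^{-2}$ yields a schedule within a factor $1+\varepsilon$ of optimal, for every discount factor and for long-run average cost. In contrast, no fixed number of observations suffices to estimate the optimal average cost. For additive error from the initial state, our bound lowers the dependence on the effective horizon from the sixth power to the second, which is the best possible. For two tasks, we show that a single median-threshold rule is exactly optimal for all discount factors, and we determine the sample complexity up to an absolute constant for small $\varepsilon$.

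## 1 Introduction

A robot that divides an actuator among several tasks may run for much longer than it can be observed before deployment. Its scheduler is therefore built from a slightly wrong model of job durations, and that model is consulted at every decision. It matters whether the resulting errors compound.

Glaubius, Tidwell, Gill, and Smart (2010) treat this problem as a Markov decision process (MDP) with discount factor $\gamma$. For $n$ tasks with durations at most $W$, they show that
$$O\!\left(\frac{nW^3}{\varepsilon^2(1-\gamma)^6}\log\frac{Wn}{\delta}\right)$$
observations yield an $\varepsilon$-optimal policy with probability $1-\delta$. They first estimate the value function and then act greedily. Even if we ask only for a fixed error per decision, this bound diverges as $\gamma\to1$.

For values, divergence is unavoidable. One job of unusual length can put the tasks out of step with each other and change the cost of every decision for a long time afterward. However, a good scheduler cannot avoid that job. Every task must receive its share, so all good schedulers run the same jobs and differ only in their order.

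In this paper we ask whether a good order can be learned from an amount of data that is independent of the horizon. We prove that it can, with no mixing or communication assumption. Our main tool expresses the difference in cost between two adaptive schedulers as a sum over the pairs of jobs that they order differently. The same identity solves the two-task problem exactly and gives a matching lower bound.

## 2 Background

### 2.1 System Model

We use the model of Glaubius et al. (2010). Each of the tasks $T_1,\dots,T_n$, where $n\ge2$, always has a job ready. A job that starts runs to completion. Durations are independent, and those of $T_i$ have distribution $P(\cdot|i)$ on $\{1,\dots,W\}$. The utilization targets $u_i$ are positive rationals with sum one. We write $\mu=\min_i u_i$.

### 2.2 MDP Formulation

The state $x\in\mathbb N^n$ records the time used by each task, and the system starts at $0$. Running $T_i$ for $t$ quanta leads to $x+t\Delta_i$, where $\Delta_i$ is the $i$th unit vector. For any $v\in\mathbb R^n$, define
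$$\tau(v)=\sum_i v_i,\qquad z_i(v)=v_i-u_i\tau(v),\qquad C(v)=\sum_i|z_i(v)|.$$
The cost $C$ is a seminorm that vanishes on multiples of $u$, and $C(v)\le2\tau(v)$ when $v\ge0$. Since the $z_i$ sum to zero, their positive parts sum to $C/2$, as do their negative parts. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

The cost of a policy $\pi$, which is the negative of its value, is
$$J^\pi(x)=\mathbf E\sum_{k\ge0}\gamma^kC(x_{k+1}),\qquad x_0=x,$$
where $0<\gamma<1$. Policies may depend on the history. The optimal cost $J=\inf_\pi J^\pi$ grows at most linearly in $x$. Define
$$P_if(x)=\sum_tP(t|i)f(x+t\Delta_i),\qquad c_i=P_iC,\qquad A_i=c_i+\gamma P_iJ-J.$$
We call $A_i$ the *gap* of action $i$. The Bellman equation states that $\min_iA_i=0$. By an *optimal policy* we mean a deterministic stationary policy that always chooses an action of gap zero. We check in the appendix that
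$$J(0)\le 3nW/(1-\gamma).\tag{1}$$

The operators $P_i$ commute. Since $A_i+\gamma P_iA_j=c_i-J+\gamma P_iP_j(C+\gamma J)$, it follows that
$$(A_i+\gamma P_iA_j)-(A_j+\gamma P_jA_i)=c_i-c_j.\tag{2}$$
This relation lets us work with gaps without ever estimating $J$.

### 2.3 Related Work

For general finite MDPs with a generative model, the minimax sample complexity for additive error $\varepsilon$ scales as $(1-\gamma)^{-3}\varepsilon^{-2}$ (Azar et al., 2013; Zurek and Chen, 2026). For average cost in weakly communicating MDPs, it is proportional to the span of the optimal bias (Zurek and Chen, 2026). Section 3.3 shows that this span is unbounded in the scheduling domain, even with $n$, $W$ and $u$ fixed. Horizon-free bounds for episodic problems (Li et al., 2021; Zhang et al., 2022) count whole episodes, whereas we count single transitions.

Narang et al. (2024) ask when it is enough to estimate differences between policy values. They show that it is enough for contextual bandits but not for general MDPs. Our results exhibit a domain with arbitrarily long memory in which policies are much easier to learn than values.

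Our methods draw on several older ideas. Interchange arguments are standard in stochastic scheduling (Varaiya et al., 1985). Mandelbaum (1986) treats allocation policies as increasing paths through a multiparameter process, and Vanderbei (1983) proves a Green's formula for a pair of Markov processes. Lemma 1 is a discrete formula of this kind. Its count of inversions adapts the footrule inequality of Diaconis and Graham (1977). Venel (2015) uses commuting transitions to study uniform values of MDPs and games.

With unit durations, the cost $C$ appears in just-in-time sequencing, where one-step lookahead is a familiar heuristic (Miltenburg, 1989).

## 3 Learning Results

Section 3.1 proves the horizon-free bound for any number of tasks. Section 3.2 solves the two-task problem and gives the lower bound. Section 3.3 shows that costs admit no similar guarantee.

As in Glaubius et al. (2010), our upper bounds use *balanced wandering*. We observe $m/n$ jobs of each task and form the empirical duration model $\hat P$. Hats mark quantities computed in an estimated model. Policies are always evaluated in the true model.

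### 3.1 A Horizon-Free PAC Bound

The analysis rests on three lemmas, which are proved in the appendix. The first compares two policies, the second bounds the gaps, and the third confines optimal policies to a region of bounded cost.

Fix an initial state and draw all job durations in advance. A *job set* $S$ consists of a finite initial segment of each task's pending jobs. Running these jobs in any order leads to the same state $x(S)$.

Run two deterministic policies on these common durations. Suppose that $\pi$ runs jobs $a_0,a_1,\dots$ and $\pi'$ runs jobs $b_0,b_1,\dots$. Let $S_k$ and $S'_k$ be the sets of their first $k$ jobs, with states $x_k$ and $x'_k$. We call $(k,l)$ an *inversion* if
$$a_k\notin S'_{l+1}\quad\text{and}\quad b_l\notin S_{k+1}.$$
In sums over inversions, $i$ and $j$ denote the tasks of $a_k$ and $b_l$, and
$$S=S_k\cup S'_l,\qquad y=x(S)=x_k\vee x'_l.$$
The jobs $a_k$ and $b_l$ are distinct, and each is the first job of its task outside $S$. Hence $i\ne j$.

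**Lemma 1.** *Let $\phi_1,\dots,\phi_n$ be functions of polynomial growth on $\mathbb N^n$. Let $\Phi^\pi=\mathbf E\sum_k\gamma^k\phi_{i_k}(x_k)$, where $i_k$ is the action of $\pi$ at epoch $k$. Then*
$$\Phi^\pi-\Phi^{\pi'}=\mathbf E\sum_{\mathrm{inversions}}\gamma^{|S|}\big[(\phi_i+\gamma P_i\phi_j)-(\phi_j+\gamma P_j\phi_i)\big](y),\tag{3}$$
*and*
$$\mathbf E\sum_{\mathrm{inversions}}\gamma^{|S|}\le J^\pi(x_0)+J^{\pi'}(x_0).\tag{4}$$

Taking $\phi_i=c_i$ and using $P_ic_j=P_jc_i$ gives
$$J^\pi(x_0)-J^{\pi'}(x_0)=\mathbf E\sum_{\mathrm{inversions}}\gamma^{|S|}(c_i-c_j)(y).\tag{5}$$
Thus a difference of long-term costs is a sum of one-step comparisons.

**Lemma 2.** *For every duration model, discount factor, state $x$ and task $T_j$,*
$$0\le A_j(x)\le C(x)+2W\left\lceil\frac{(z_j(x)+W)^+}{u_j}\right\rceil .$$

For the third lemma, define
$$\mathcal X_L=\{x:\ z_i(x)\le u_iL+W\text{ for all }i\},\qquad L_0=16n^2W^3/\mu^2 .$$
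The set $\mathcal X_L$ contains $0$, and $C\le2(L+nW)$ on it. It is closed under $\vee$, because increasing the other coordinates lowers $z_i$.

**Lemma 3.** *Let $L\ge L_0$ and $x\in\mathcal X_L$. If action $j$ is optimal at $x$ for some duration model on $\{1,\dots,W\}$ and some discount factor, then $x+t\Delta_j\in\mathcal X_L$ for all $t\in\{1,\dots,W\}$.*

Our main result allows the planner to use both the wrong model and the wrong discount factor.

**Theorem 1.** *Let $\hat\pi$ be optimal for a duration model $\hat P$ on $\{1,\dots,W\}$ and a discount factor $\hat\gamma$. Suppose that $\sum_t|\hat P(t|i)-P(t|i)|\le\beta$ for all $i$. Then for $L\ge L_0$ and $x\in\mathcal X_L$, the costs under $P$ and $\gamma$ satisfy*
$$J^{\hat\pi}(x)-J(x)\le\rho\,\big(J^{\hat\pi}(x)+J(x)\big),\qquad \rho=5WL\,(\beta+|\gamma-\hat\gamma|).$$

*Proof.* Let $\pi^*$ be optimal for $(P,\gamma)$. Apply Lemma 1 to $\hat\pi$ and $\pi^*$ in the true model, with $\phi_i=c_i-\hat A_i$. The estimated gaps are nonnegative and vanish on the actions of $\hat\pi$. Therefore $\Phi^{\hat\pi}=J^{\hat\pi}(x)$ and $\Phi^{\pi^*}\le J(x)$, so
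$$J^{\hat\pi}(x)-J(x)\le\Phi^{\hat\pi}-\Phi^{\pi^*}.$$
By Equation 4, it suffices to bound the bracket in Equation 3 by $\rho$. Using Equation 2 in the estimated model, this bracket equals
$$(P_i-\hat P_i)C-(P_j-\hat P_j)C-(\gamma P_i-\hat\gamma\hat P_i)\hat A_j+(\gamma P_j-\hat\gamma\hat P_j)\hat A_i,\tag{6}$$
evaluated at $y$.

Both trajectories stay in $\mathcal X_L$ by Lemma 3, so $y\in\mathcal X_L$. Since $i\ne j$, we have $z_j(y+t\Delta_i)\le u_jL+W$ for $1\le t\le W$. Lemma 2 then gives
$$0\le\hat A_j(y+t\Delta_i)\le \bar A:=2L+2(n+1)W+2W(L+2W/\mu+1).$$
The same holds with $i$ and $j$ exchanged.

If $f$ varies by at most $r$ over the states $y+t\Delta_i$, then $|(P_i-\hat P_i)f(y)|\le\beta r/2$. The first two terms of Equation 6 therefore contribute at most $2W\beta$. In the other two, write
$$\gamma P_i-\hat\gamma\hat P_i=\hat\gamma(P_i-\hat P_i)+(\gamma-\hat\gamma)P_i,$$
and likewise for $j$. The model errors contribute at most $\beta\bar A$. What remains is $\gamma-\hat\gamma$ times a difference of two numbers in $[0,\bar A]$. The bracket is thus at most $(\bar A+2W)(\beta+|\gamma-\hat\gamma|)$, and
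$$\bar A+2W\le4WL+W(2n+6+4W/\mu)\le5WL.\qquad\square$$

Let $B=5WL_0=80n^2W^4/\mu^2$. Denote the long-run average cost from $0$ by
$$\bar J^\pi=\limsup_{N\to\infty} \frac1N\,\mathbf E\sum_{k=1}^NC(x_k).$$

**Corollary 1.** *Let $0<\varepsilon\le1$. Under balanced wandering, suppose that*
$$m\ge\frac{72\,nB^2}{\varepsilon^2}\Big(W+2\log\frac n\delta\Big).$$
*Let $\hat\pi$ be the optimal policy for $(\hat P,\hat\gamma)$ that breaks ties by task index. With probability at least $1-\delta$, the following hold simultaneously for all $\gamma$ and $\hat\gamma$.*

1. *If $|\gamma-\hat\gamma|\le\varepsilon/(6B)$, and in particular if $\hat\gamma=\gamma$, then $J^{\hat\pi}(0)\le(1+\varepsilon)J(0)$.*
2. *If $\hat\gamma\ge1-\varepsilon/(6B)$, then $\bar J^{\hat\pi}\le(1+\varepsilon)\inf_\pi\bar J^\pi$.*

*Proof.* With $s=m/n$ observations, the expected $L_1$ error of an empirical duration distribution is at most $\sqrt{W/s}$. Changing one observation changes this error by at most $2/s$. By the bounded differences inequality and a union bound, with probability at least $1-\delta$ we may take
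$$\beta=\sqrt{W/s}+\sqrt{2\log(n/\delta)/s}\le\varepsilon/(6B).$$
Theorem 1 then applies with $\rho\le\varepsilon/3$. Since $(1+\rho)/(1-\rho)\le1+\varepsilon$, the first claim follows.

For the second claim, note that the gaps, and hence $\hat\pi$, depend on $x$ only through $z(x)$. By Lemma 3 and the rationality of $u$, the process $z(x_k)$ is a finite Markov chain. Thus $(1-\gamma)J^{\hat\pi}(0)\to\bar J^{\hat\pi}$ as $\gamma\to1$ with $\hat\gamma$ fixed. For every policy $\pi$, the Abelian inequality for nonnegative sequences gives $\limsup_{\gamma\to1}(1-\gamma)J^\pi(0)\le\bar J^\pi$. Now let $\gamma\to1$ in the first claim. □

By Equation 1, additive error $\varepsilon\le3nW/(1-\gamma)$ from the initial state requires at most
$$O\!\left(\frac{n^3W^2B^2\,(W+\log(n/\delta))}{\varepsilon^2(1-\gamma)^2}\right)\tag{7}$$
observations. The horizon exponent is two, compared with six in Glaubius et al. (2010) and three for general finite MDPs. The bound of Glaubius et al. has a better dependence on the other parameters and is uniform over initial states. For two tasks, the next section improves on it in $W$ as well, from every initial state.

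### 3.2 Exact Results for Two Tasks

Call a policy *myopic* if it always minimizes the expected next cost $c_i(x)$. With three tasks this can be suboptimal even for unit durations, as is known in just-in-time sequencing. For $u=(6,6,1)/13$, it moves from $(2,2,0)$ to $(3,3,1)$ through costs $16/13$ and $20/13$, although a route through $18/13$ and $12/13$ is available.

For two tasks, let $s=z_1(x)=u_2x_1-u_1x_2$, so that $C=2|s|$. Let $t_1,t_2$ be durations of the two tasks, and define
$$\psi(v)=\mathbf P\{-u_1t_2<v<u_2t_1\}.$$
Then $c_1-c_2=g(s)$, where
$$g(s)=2\mathbf E|s+u_2t_1|-2\mathbf E|s-u_1t_2|=2\int\operatorname{sign}(s+v)\,\psi(v)\,dv.\tag{8}$$
The function $g$ is nondecreasing. It vanishes exactly at $s=-v^*$, where $v^*$ is the median of the density proportional to $\psi$.

**Theorem 2.** *With two tasks, the myopic rule, which runs $T_1$ if $s\le-v^*$ and $T_2$ otherwise, is optimal from every state and for every discount factor.*

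*Proof.* Apply Equation 5 with $\pi$ myopic and $\pi'$ optimal. At an inversion, $a_k\notin S'_l$, so $S$ and $S_k$ contain the same jobs of $T_i$. There is only one other task, so $y=x_k+t\Delta_j$ for some $t\ge0$. By Equation 8, $c_i-c_j$ is nonincreasing in the $j$th coordinate. Hence
$$(c_i-c_j)(y)\le(c_i-c_j)(x_k)\le0.\tag{9}$$
Every term in Equation 5 is therefore nonpositive. □

The experiments of Glaubius et al. (2010) all have two tasks. Apart from the truncation used there, planning in those instances reduces to computing one median.

In the next theorem, a policy is *$\varepsilon$-optimal at $x$* if $J^\pi(x)\le J(x)+\varepsilon$.

**Theorem 3.** *Let $n=2$, $W\ge2$ and $\delta<1/4$.*

1. *Suppose $\varepsilon\le1/(W(1-\gamma))$. For any target $u$, balanced wandering with*
$$m\ge\frac{16W^2}{\varepsilon^2(1-\gamma)^2}\log\frac4\delta$$
*makes the empirical myopic rule $\varepsilon$-optimal at every state, with probability at least $1-\delta$.*

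2. *Suppose $\varepsilon\le W/60$ and $u=(1/2,1/2)$. Suppose that a learner observes $m$ jobs of adaptively chosen tasks and, in every model, returns with probability at least $1-\delta$ a policy that is $\varepsilon$-optimal at $0$. Then*
$$m\ge\frac{W^2}{3600\,\varepsilon^2(1-\gamma)^2}\log\frac1{4\delta}.$$
*This holds even if the returned policy is randomized and continues to learn.*

*Proof of the upper bound.* Let $\xi=\sup_s|g(s)-\hat g(s)|$. Summation by parts in Equation 8 bounds $\xi$ by $2W$ times the largest error in the two empirical distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), each function has uniform error above $r$ with probability at most $2e^{-mr^2}$. So with probability at least $1-\delta$,
$$\xi\le\varepsilon(1-\gamma)/2\le1/(2W).$$

Apply Equation 5 to the empirical and true myopic rules. Equation 9, used for each rule in its own model, gives $(\hat c_i-\hat c_j)(y)\le0\le(c_i-c_j)(y)$. Thus each inversion contributes at most $\xi\gamma^{|S|}$, and $z_1(y)$ lies in the interval $I=\{s:|g(s)|\le\xi\}$.

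We next bound the length of $I$. The function $\psi$ has mass at least one, is supported on an interval of length $W$, and is nonincreasing away from $0$. If $|g(s)|\le1$, then Equation 8 shows that $\psi$ has mass at least $1/4$ on each side of $-s$. It follows that $\psi(-s)\ge1/(4W)$. Hence $g'(s)=4\psi(-s)\ge1/W$ almost everywhere on $I$, and $I$ has length at most $2W\xi\le1$.

Distinct job sets of equal size have values of $z_1$ at least $u_1+u_2=1$ apart. Each job set $S$ arises from at most one inversion, since $a_k$ and $b_l$ are the first jobs outside $S$ that the two policies run. There are therefore at most two inversions for each value of $|S|$. The loss is at most $2\xi/(1-\gamma)\le\varepsilon$. □

*Proof of the lower bound.* Let $h=\lfloor W/2\rfloor\ge W/3$ and $\eta=5\varepsilon(1-\gamma)/h\le(1-\gamma)/4$. Every duration will be $h$ or $2h$. In model $P^\pm$, the longer duration has probability $1/2\pm\eta$ for $T_1$ and $1/2\mp\eta$ for $T_2$. In model $P^0$ both probabilities are $1/2$. On the diagonal, where the two coordinates are equal, $c_1-c_2=\pm2\eta h$ under $P^\pm$.

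Fix a deterministic policy $\pi$, and let $R^\pm$ be its loss at $0$ under $P^\pm$. Compare $\pi$ with the myopic rule using Equation 5. By Equation 9, all terms are nonnegative.

Consider a job set $S$ with $x(S)$ on the diagonal. Under $P^+$, the myopic rule first leaves $S$ by running $T_2$. Indeed, leaving by $T_1$ would force $(c_1-c_2)(x(S))\le0$, as in Equation 9. If $\pi$ first leaves $S$ by running $T_1$, the two exits form an inversion with job set $S$, which contributes $2\eta h\gamma^{|S|}$. If $\pi$ leaves by running $T_2$, the same contribution arises under $P^-$.

The durations in $S$ determine both $x(S)$ and the exit taken by $\pi$. Under either model, each assignment of these durations has at least $(1-2\eta)^{|S|}$ times its probability under $P^0$. With $\lambda=\gamma(1-2\eta)$, we obtain
$$R^++R^-\ge2\eta h\sum_S\lambda^{|S|}\,\mathbf P^0\{x(S)\text{ is on the diagonal}\}\ge2\eta h\sum_{k\ge0}\lambda^kq_k.$$
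Here $q_k$ is the probability under $P^0$ that a policy which always runs a least-used task is on the diagonal after $k$ jobs.

Under that policy the coordinates differ by $0$, $h$ or $2h$, so $q_0=1$ and $q_{k+1}=(1-q_k)/2$. Thus $q_k=\frac13+\frac23(-\frac12)^k$. Since $1-\lambda\le\frac32(1-\gamma)$,
$$R^++R^-\ge\frac{2\eta h}{3(1-\lambda)}\ge\frac{4\eta h}{9(1-\gamma)}>2\varepsilon.$$
Averaging extends this bound to randomized policies.

No policy is $\varepsilon$-optimal in both models, so the learner distinguishes them with both error probabilities at most $\delta$. Each observation contributes relative entropy $2\eta\log\frac{1+2\eta}{1-2\eta}\le16\eta^2$. The Bretagnolle–Huber inequality states that the two error probabilities of a test sum to at least $\frac12e^{-D}$, where $D$ is the relative entropy. Hence $2\delta\ge\frac12e^{-16m\eta^2}$, which gives the claim. □

The lower bound already applies with $n=W=2$ and $\mu=1/2$. The exponents of $\varepsilon$ and $1-\gamma$ in Equation 7 therefore cannot be improved in general.

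### 3.3 Costs Cannot Be Learned

**Proposition 1.** *Let $n=2$, $W=4$ and $u=(1/2,1/2)$. For no finite $m$ is there an estimator that uses $m$ observations and, in every duration model, estimates $\inf_\pi\bar J^\pi$ to within $1/20$ with probability at least $2/3$.*

*Proof.* Let $T_2$ always take $4$ quanta. Let $T_1$ take $1$ quantum with probability $p<1$, and $2$ quanta otherwise. Write $d=x_1-x_2$, so that $C=|d|$. For every such $p$, the myopic rule runs $T_1$ exactly when $d\le1$. By Theorem 2 and the Abelian argument in Corollary 1, this rule also minimizes average cost.

If $p=0$, then $d$ cycles through $0,2,-2$, and the average cost is $4/3$. If $p>0$, then $d$ is an irreducible chain on $\{-2,-1,0,1,2,3\}$, with stationary weights proportional to $(1,1,1,1,1,1-p)$. Its average cost is
$$\bar J_p=\frac{9-3p}{6-p},$$
which tends to $3/2$ as $p\to0$. Thus the two costs stay more than $1/10$ apart, while the total variation distance between the observations is at most $mp\to0$. □

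The same example has unbounded bias span. Let $H$ be the bias of the optimal rule for $p>0$. Summing its Poisson equation over $d\in\{0,2,-2\}$ gives
$$3\bar J_p-4=p\,[H(1)-H(2)+H(-1)-H(0)].$$
The left side tends to $1/2$, so the span of $H$ is $\Omega(1/p)$. Span-based guarantees deteriorate without limit on this family, while Corollary 1 holds uniformly.

## 4 Conclusions

The data needed to learn a schedule of given relative quality does not grow with the horizon. A rare duration can change the long-run cost substantially, but it has little effect on the loss of the certainty-equivalent policy. Two properties are responsible: jobs commute, and optimal schedulers cannot let any task get far ahead.

For two tasks, the optimal policy is explicit and our bounds match for small $\varepsilon$ and $\delta$. For more tasks, the constant $B$ is a large polynomial that we do not claim is sharp, and Theorem 1 weakens as the initial state moves away from the target. The correct dependence on $n$, $W$ and $\mu$ remains open.

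## Appendix: Proofs of Lemmas 1–3

*Proof of Lemma 1.* For a job set $U$ and a job $a$ of task $T_i$, let $\omega(U,a)=\gamma^{|U|}\phi_i(x(U))$ if $a\notin U$, and let $\omega(U,a)=0$ otherwise. Put $U_{k,l}=S_k\cup S'_l$ and
$$D_{k,l}=\omega(U_{k,l},a_k)-\omega(U_{k,l+1},a_k)+\omega(U_{k+1,l},b_l)-\omega(U_{k,l},b_l).$$
The sum over $0\le k,l<M$ telescopes. Since $\max(k,l)\le|U_{k,l}|\le k+l$, the series converges absolutely and uniformly in the durations, and the boundary terms with an index equal to $M$ vanish in the limit. Therefore
$$\sum_{k,l}D_{k,l}=\sum_k\omega(S_k,a_k)-\sum_l\omega(S'_l,b_l).$$
The right side has expectation $\Phi^\pi-\Phi^{\pi'}$.

If $a_k\in S'_l$, the first two terms of $D_{k,l}$ vanish and the last two cancel. The case $b_l\in S_k$ is symmetric. If $a_k=b_l$, the middle terms vanish and the outer terms cancel. So only inversions contribute. For an inversion in which $a_k$ and $b_l$ have durations $t$ and $t'$,
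$$D_{k,l}=\gamma^{|S|}\big[\phi_i(y)-\gamma\phi_i(y+t'\Delta_j)+\gamma\phi_j(y+t\Delta_i)-\phi_j(y)\big].$$

Condition on the first $k$ steps of $\pi$ and the first $l$ steps of $\pi'$. These histories determine $S$, $y$, $a_k$, $b_l$, and whether $(k,l)$ is an inversion. They constrain only the durations in $S$. On an inversion, $t$ and $t'$ therefore have conditional distributions $P(\cdot|i)$ and $P(\cdot|j)$. This proves Equation 3.

For Equation 4, consider the inversions with $\max(k,l)=r$. Those with $k=r$ correspond to distinct jobs $b_l\in S'_{r+1}\setminus S_{r+1}$. Those with $l=r$ correspond to distinct jobs $a_k\in S_{r+1}\setminus S'_{r+1}$. These two sets have a common size $d$.

Write $v=x_{r+1}$ and $v'=x'_{r+1}$, and assume by symmetry that $\tau(v)\ge\tau(v')$. Every job lasts at least one quantum, so
$$d\le\sum_i(v'_i-v_i)^+\le\sum_i\big(z_i(v')-z_i(v)\big)^+\le\tfrac12\big(C(v')+C(v)\big).$$
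There are at most $2d$ such inversions, each of weight at most $\gamma^r$. Summing over $r$ and taking expectations completes the proof. □

The remaining proofs use a monotonicity property of the cost.

**Lemma 4.** *Let $v,h\in\mathbb R^n$ with $h\ge0$.*

1. *If $z_i(v)>0$ whenever $h_i>0$, then $C(v+h)\ge C(v)+2\mu\tau(h)$.*
2. *If $z_i(v)<0$ whenever $h_i>0$, then $C(v-h)\ge C(v)+2\mu\tau(h)$.*
3. *If $z_i(x)\le-W$, then running $T_i$ from $x$ cannot increase the cost.*

*Proof.* In the first claim we may assume $h\ne0$. Then some $z_l(v)$ is negative. Every such coordinate has $h_l=0$, so adding $h$ lowers $z_l$ by $u_l\tau(h)$. The claim follows because $C$ is twice the sum of the negative parts. The second claim is the first applied to $-v$. The third is the second applied to $v=x+t\Delta_i$ and $h=t\Delta_i$. □

To obtain Equation 1, always run a task with least $z_i$. If $z_i\le-W$, the cost does not increase. Otherwise the current cost is at most $2nW$, and the next is at most $2(n+1)W\le3nW$.

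*Proof of Lemma 2.* Fix an optimal policy and let $U=A_j-C$. Where the policy runs $T_j$, we have $U\le0$. Where it runs $T_i$ with $i\ne j$, its gap is zero. Equation 2 and $P_jA_i\ge0$ then give $A_j\le c_j-c_i+\gamma P_iA_j$. Since $P_iA_j=P_iU+c_i$,
$$U\le(c_j-C)+\gamma P_iU\le2W\,\mathbf I\{z_j>-W\}+\gamma P_iU,$$
where the last step uses Lemma 4.

Iterate this inequality until the policy first runs $T_j$. If it never does, the discounted remainder tends to zero, because $U$ grows at most linearly. Each epoch before $T_j$ runs lowers $z_j$ by at least $u_j$. The indicator is therefore nonzero at most $\lceil(z_j(x)+W)^+/u_j\rceil$ times. □

The proof of Lemma 3 shows that jobs far ahead of schedule should be postponed. The difficulty is that postponing a job also postpones learning its duration. We handle this with a potential that accounts for the postponed jobs separately.

*Proof of Lemma 3.* Define
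$$f(x)=\max_i\frac{x_i-W}{u_i},\qquad K=\frac{15n^2W^3}{\mu^2}.$$
Then $x\in\mathcal X_L$ exactly when $f(x)-\tau(x)\le L$. We prove the following claim for every model and discount factor.

> If $f(x)-\tau(x)\ge K$ and $x_j\ge u_jf(x)$, then $j$ is not optimal at $x$.

The claim implies the lemma. If $f-\tau\ge K$, an optimal action has $x_j<u_jf(x)$, so it cannot increase $f$. If $f-\tau<K$, any action leaves $f-\tau\le K+W/\mu\le L_0$.

Suppose that the claim fails at $x$ and $j$. Let $\theta=f(x)$, and let $x_0=x,x_1,\dots$ be the trajectory of an optimal policy that begins with $T_j$.

*Early and late jobs.* Call a pending job of $T_i$ *early* if the usage of $T_i$ when the job starts is less than $u_i\theta$. Call it *late* otherwise. This classification depends on the durations but not on the schedule. The first job of our trajectory is late.

Let $x^\circ$ be the random state reached from $x$ by running exactly the early jobs. By the definition of $\theta$,
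$$x^\circ=\theta u+r,\qquad r\in[0,W]^n,\qquad C(r)\le2nW.$$

For a state $w$ with $w_i\le u_i\theta+W$ for all $i$, let $F(w)$ be the least expected discounted cost of running the remaining early jobs and then stopping. Their number $\sigma$ does not depend on their order. We claim that
$$(1-\gamma)F(w)\le\mathbf E[1-\gamma^\sigma]\,\max\{C(w),3nW\}.\tag{10}$$

To see this, run an early job of a task with $z_i\le-W$ whenever there is one. By Lemma 4, this does not raise the cost. Suppose there is none, and that $q$ tasks have finished their early jobs. Then $\tau\le\theta+qW$, so each finished task has $z_i\ge-u_iqW$. The other tasks have $z_i>-W$. The negative parts sum to at most $nW$, so any early job leads to cost at most $3nW$. This proves Equation 10.

*The potential.* Let $w_k=x_k\wedge x^\circ$ and $y_k=x_k\vee x^\circ$. Let $\sigma_k$ be the number of early jobs remaining at $x_k$. The history determines $w_k$, although it need not determine $y_k$ or $\sigma_k$. Define
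$$\Psi_k=F(w_k)+\gamma^{\sigma_k}J(y_k).$$
One admissible policy runs the early jobs first, at expected cost $F(x)$, and then acts optimally. Hence $J(x)\le\mathbf E\Psi_0$.

For $k\ge1$, define
$$G_k=\begin{cases}C(w_k)&\text{if the $k$th job is early},\\[2pt] (1-\gamma^{\sigma_k})\max\{C(w_k),3nW\}+\gamma^{\sigma_k}C(y_k)&\text{if it is late}.\end{cases}$$
We show that $\mathbf E[\Psi_{k-1}-\gamma\Psi_k]\le\mathbf EG_k$ by conditioning on the history before the $k$th job.

An early job leaves $y$ unchanged and lowers $\sigma$ by one. Then $\Psi_{k-1}-\gamma\Psi_k=F(w_{k-1})-\gamma F(w_k)$, and the Bellman inequality for $F$ applies.

A late job leaves $w$ and $\sigma$ unchanged. Then
$$\Psi_{k-1}-\gamma\Psi_k=(1-\gamma)F(w_k)+\gamma^{\sigma_k}\big(J(y_{k-1})-\gamma J(y_k)\big).$$
Equation 10 handles the first term. For the second, if the job belongs to $T_i$ and lasts $t$ quanta, then $y_k=y_{k-1}+t\Delta_i$. All remaining early jobs belong to other tasks, so $t$ is conditionally independent of $(\sigma_k,y_{k-1})$. The Bellman inequality for $J$ therefore applies at $y_{k-1}$.

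Since $\gamma^k\mathbf E\Psi_k\to0$, summing these inequalities gives
$$\mathbf E\sum_{k\ge1}\gamma^{k-1}C(x_k)=J(x)\le\mathbf E\sum_{k\ge1}\gamma^{k-1}G_k.\tag{11}$$
We finish by proving the reverse strict inequality on every trajectory.

*Comparing the terms.* Put $e=x^\circ-w_k$ and $\ell=y_k-x^\circ$. These vectors are nonnegative with disjoint supports, and $x_k=x^\circ+\ell-e$. The first job is late, so $\tau(\ell)\ge1$.

Suppose first that $e=0$. If the $k$th job is late, then $G_k=C(x_k)$. It is early for at most one such $k$, and then $G_k=C(x^\circ)\le2nW$.

Now suppose that $e\ne0$. Lemma 4, applied at $-e$ and at $\ell$, gives
$$C(\ell-e)\ge C(e)+2\mu\tau(\ell),\qquad C(\ell-e)\ge C(\ell)+2\mu\tau(e).$$
Since $C(r)\le2nW$, it follows that
$$\begin{aligned}C(x_k)&\ge C(w_k)+2\mu\tau(\ell)-4nW,\\ C(x_k)&\ge C(y_k)+2\mu\tau(e)-4nW,\\ C(x_k)&\ge2\mu\max\{\tau(e),\tau(\ell)\}-2nW.\end{aligned}\tag{12}$$
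In particular,
$$G_k\le\max\{C(w_k),C(y_k),3nW\}\le C(x_k)+4nW.$$

Let $R=3nW/\mu$. In each of the following cases, we have the stronger bound $G_k\le C(x_k)-2\mu$.

- Suppose $\tau(e)\ge R$. The last two lines of Equation 12 give $C(x_k)\ge\max\{C(y_k),3nW\}+2\mu$. On the support of $\ell$, we have $z_i(w_k)=r_i+u_i(\tau(e)-\tau(r))>0$. Lemma 4 then gives $C(x_k)\ge C(w_k)+2\mu$.
- Suppose $\tau(\ell)\ge R$. The first and third lines give $C(x_k)\ge\max\{C(w_k),3nW\}+2\mu$. On the support of $e$, we have $z_i(y_k)\le W-\mu R<0$. Lemma 4 then gives $C(x_k)\ge C(y_k)+2\mu$.

At all other epochs with $e\neq0$, we have $|\tau(x_k)-\tau(x^\circ)|<R$. There are at most $2R+1$ of these, because $\tau(x_k)$ is a strictly increasing integer sequence. The positive values of $G_k-C(x_k)$ therefore sum to at most
$$4nW(2R+1)+2nW\le9RnW=27n^2W^2/\mu.$$

Initially $\tau(e)=\tau(x^\circ)-\tau(x)\ge K$, and each job lowers $\tau(e)$ by at most $W$. So the first case above holds for every $k\le N$, where
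$$N=\lfloor(K-R)/W\rfloor\ge14n^2W^2/\mu^2.$$
These epochs precede all those with $G_k>C(x_k)$. Consequently,
$$\sum_{k\ge1}\gamma^{k-1}\big(G_k-C(x_k)\big)\le\gamma^N\big(27n^2W^2/\mu-2\mu N\big)<0,$$
which contradicts Equation 11. □
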